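# Query Bases of Typical Rewards: Exact Identification from Deterministic Preferences at the Information Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A *query basis* is a smallest set of trajectory comparisons whose answers determine the set of rewards compatible with a labeler. Under deterministic preferences, a basis can be exponentially large in the horizon $H$. We ask how large the basis of a *typical* reward is, and how many queries identification takes. We answer both questions for randomly perturbed rewards, with a fixed number $SA\ge2$ of state-action pairs and $H\to\infty$. First, with high probability, a basis has $H^{3/2+o(1)}$ queries. Second, the online query complexity of exact identification is
$$(1+o(1))\,(SA-1)\,H^2\log_2(S^2A^2-SA+1).$$
Our algorithm never errs, does not know the reward distribution, and extracts almost one bit per answer. Offline algorithms need $(S^2A^2-SA+1)^{H-o(H)}$ queries on the same instances.

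## 1. Introduction

Preference feedback lets a learner recover a reward function without asking a human for numbers. Drago, Mussi and Metelli (2026) formalize this goal as *compatible reward identification*. They call a query set *sufficient* if its answers determine all rewards that explain the labeler, and they call a minimum sufficient set a *basis*. For deterministic preferences, they give an online lower bound of $\Omega(HSA\log(SA))$ queries, but no upper bound.

No polynomial upper bound holds in the worst case. When $SA=2$, the problem is that of sorting the subset sums of $H$ numbers. A construction of Chevyrev et al. (2013) then gives bases of size at least the Fibonacci number $F_{H+1}$. That construction uses carefully tuned integer weights, which raises a question: *how large is the basis of an ordinary reward, and how many queries does it take to find a sufficient set?*

**Original Contributions.** We allow an adversary to choose the reward, provided that each entry is then independently perturbed.

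- Regarding *bases*, we show that their size is $H^{3/2+o(1)}$ with high probability (Theorem 4.1).
- Regarding *query complexity*, we determine the online complexity, including its leading constant (Theorems 5.2 and 5.3), and the exponential rate of the offline complexity (Theorem 5.1).

To our knowledge, no subexponential upper bound was known for either the basis size or the online complexity of a random reward, even for $SA=2$. Appendix A contains the omitted proofs, and Appendix B discusses earlier work.

## 2. Setting

This section fixes the preference model and the meaning of "typical".

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm. Asymptotics are for $H\to\infty$. Constants, including $c>0$, may depend on all fixed parameters. An event holds *with high probability* (w.h.p.) if it has probability $1-o(1)$, and *with overwhelming probability* (w.o.p.) if it has probability $1-\exp(-H^{\Omega(1)})$. A quantity is *negligible* if its magnitude is at most $H^{-\omega(1)}$.

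**Rewards and Preferences.** We use the model of Drago et al. (2026), with $R_{\max}=1$. Let $n:=SA\ge2$. A trajectory is any sequence of $H$ state-action pairs. Its return under $r\in[0,1]^{nH}$ is $\sum_h r_h(s_h,a_h)$. Shown two trajectories, the labeler reports which one has the larger return.

**Definition 2.1** (Smoothed Reward). *A random reward is $\phi$-smoothed if its entries are independent, and each has a density on $\mathbb R$ that vanishes outside $[0,1]$ and has total variation at most $\phi$.*

These densities are bounded by $\phi$ and may all differ. Examples are uniform rewards, and arbitrary rewards in $[0,1-2/\phi]$ plus independent uniform noise on $[0,2/\phi]$. Throughout, $r$ is $\phi$-smoothed, $n$ and $\phi$ are fixed, and all bounds are uniform over the densities.

## 3. Queries and Learning Problem

This section restates identification in geometric terms.

**Queries.** The *query vector* $q$ of a pair of trajectories is the difference of their indicator vectors. Its block $q_h\in\mathbb R^n$ is either $0$ or $e_a-e_b$ with $a\ne b$. Let $\mathcal X$ be the set of query vectors. It spans the space $V$ of vectors whose blocks each sum to zero. Set
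$$m:=n^2-n+1,\qquad M:=|\mathcal X|=m^H,\qquad d:=\dim V=(n-1)H .$$

Let $w$ be the projection of $r$ onto $V$, let $\hat w:=w/\|w\|$, and let $w^\perp$ be the orthogonal complement of $w$ in $V$. The answer to $q$ is the sign of $q\cdot r=q\cdot w$. Almost surely this is nonzero for all $q\neq0$, and we assume so from now on.

We write $\mathbb E_q$ and $\Pr_q$ for a uniform $q\in\mathcal X$. Its blocks are independent and symmetric. With $\kappa:=2n/m$, direct computation and Hoeffding's inequality give
$$\mathbb E_q\,qq^\top=\kappa I_V,\qquad \|q\|^2\le2H,\qquad \Pr\nolimits_q(|q\cdot v|>x\|v\|)\le2e^{-x^2/4}.\tag{1}$$

**Learning Problem.** A set of answers confines $w$ to an open convex cone $P\subseteq V$. All answers together confine it to a *chamber* $\mathcal C$, which is the compatible reward set modulo stagewise translations. A query set is sufficient exactly when $P=\mathcal C$, that is, when it contains the normal of every facet of $\mathcal C$ up to sign. Hence the size $\operatorname{bas}(r)$ of a basis is the number of facets of $\mathcal C$.

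**Definition 3.1** (Radius). *The radius $\operatorname{rad}(P)$ is the least $\rho$ such that $P\subseteq\{\lambda(w+v):\lambda>0,\ v\in w^\perp,\ \|v\|\le\rho\}$, or $\infty$ if there is none.*

Convexity and the Cauchy–Schwarz inequality give two facts.

- **(R1)** If $P$ contains no point $w+v$ with $v\in w^\perp$ and $\|v\|=\rho$, then $\operatorname{rad}(P)\le\rho$.
- **(R2)** If $q\cdot x=0$ for some nonzero $x\in\overline P$, then $|q\cdot w|\le\sqrt{2H}\operatorname{rad}(P)$.

**Windows.** For an interval $I$, define
$$\mathcal W(I):=\{q\in\mathcal X:q\cdot w\in I\},\qquad \Delta:=\frac{\sqrt{2\pi\kappa\,\mathbb E\|w\|^2}}{M}.$$
Each reward entry has variance $\Omega(1)$, so $\mathbb E\|w\|^2=\Theta(H)$ and $\Delta=\Theta(\sqrt H/M)$. We will see that $\Delta$ is the mean spacing of the return differences $q\cdot w$ near zero.

## 4. Query Bases

In this section, we determine the size of a typical basis.

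**Theorem 4.1** (Size of a Basis). *For every fixed $\gamma>0$, w.h.p.*
$$H^{3/2-\gamma}\le\operatorname{bas}(r)\le H^{3/2+\gamma}.$$

The main step is to show that, at every scale, nearly tied queries block every direction in which $w$ could move.

**Lemma 4.2** (Near Ties Surround the Reward). *Fix $\epsilon\in(0,1/20]$. W.h.p., both of the following hold.*

*(a) $|\mathcal W([-t,t])|=O(t/\Delta)$ for every $t\ge H^{1+\epsilon}\Delta$.*

*(b) For every $t\in[H^{1+\epsilon}\Delta,1]$ and every unit $v\in w^\perp$, at least $H^{-\epsilon}t/\Delta$ vectors $q\in\mathcal W((0,t])$ satisfy $q\cdot v\le-H^{-\epsilon}$.*

The smallest window contains only slightly more queries than there are dimensions. These queries are also dependent, since all of them are determined by the $d$ numbers in $w$. We overcome this by showing that polynomials of bounded degree cannot distinguish them from an independent sample.

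**Corollary 4.3** (Resolution of Preferences). *Fix $\epsilon\in(0,1/20]$. W.h.p., $\operatorname{rad}(\mathcal C)\le H^{1+2\epsilon}\Delta\le H^2/M$, and $\mathcal C$ contains the ball of radius $1/(H^2M)$ around $w$.*

*Proof.* The first claim follows from (R1) and Lemma 4.2(b) with $t=H^{1+\epsilon}\Delta$. For $q\neq0$, the density of $q\cdot r$ is at most $\phi$. So, except with probability $2\phi/H$, every nonzero $q$ has $|q\cdot w|>1/(HM)$. Since $\|q\|\le H$, the second claim follows. $\square$

By (R2), every facet normal has $|q\cdot w|\le\sqrt2H^{3/2+2\epsilon}\Delta$. Lemma 4.2(a) therefore proves the upper bound in Theorem 4.1. For the lower bound, we show that every query in a slightly smaller window can be reversed without changing any other answer (Appendix A.3).

## 5. Query Complexity

In this section, we give lower bounds for offline and online learners, followed by a matching online algorithm.

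### 5.1. Lower Bounds

Both bounds apply to randomized learners that know the reward distribution. It suffices to prove them with the learner's randomness fixed.

**Theorem 5.1** (Lower Bound, Offline). *A set of $T$ queries chosen in advance is sufficient with probability at most $o(1)+O(TH^{5/2}/M)$.*

*Proof.* By Corollary 4.3 and (R2), w.h.p. every sufficient set contains a nonzero $q$ with $|q\cdot w|\le\sqrt2H^{5/2}/M$. A fixed nonzero $q$ has this property with probability $O(H^{5/2}/M)$. $\square$

Since $M$ queries always suffice, the offline complexity is $m^{H-o(H)}$.

**Theorem 5.2** (Lower Bound, Online). *An algorithm asking at most $T$ queries outputs $\mathcal C$ with probability at most*
$$o(1)+2^{\,T-(n-1)H^2\log_2m+O(H\log H)}.$$

*Proof.* Call a chamber *thin* if it lies in a circular cone whose half-angle has tangent at most $H^2/M$. Since $\|w\|\ge1$ w.h.p., Corollary 4.3 shows that $\mathcal C$ is thin w.h.p.

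The rewards in $[0,1]^{nH}$ that project into a given thin chamber lie in a box with $H+1$ sides of length $2\sqrt{nH}$ and $d-1$ sides of length $2\sqrt{nH}\,H^2/M$. The density of $r$ is at most $\phi^{nH}$. Thus each thin chamber has probability at most $M^{-d}e^{O(H\log H)}$. The algorithm has at most $2^T$ possible outputs, and $d\log_2M=(n-1)H^2\log_2m$. $\square$

### 5.2. A Matching Algorithm

Let $P$ be the current cone, and let $\mu$ be the uniform probability measure on the unit sphere of $V$. A query $q$ is *ambiguous* if $q\cdot x$ takes both signs on $P$. It is *$\eta$-balanced* if $|\mu(q\cdot x>0\mid P)-1/2|\le\eta$.

> **Algorithm 1: Sample–Halve–Sample.**
>
> **Input:** $\eta\in(0,1/4)$. Start from $P=V$ and update $P$ after each answer.
>
> 1. Repeat $\lceil H^{7/4}\rceil$ times: ask a uniformly random ambiguous query, if one exists.
> 2. While an $\eta$-balanced query exists, ask the first one in a fixed order.
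> 3. While an ambiguous query exists, ask a uniformly random one.
>
> **Return:** $P$.

**Theorem 5.3** (Upper Bound, Online). *Algorithm 1 returns $\mathcal C$. For fixed $\eta$, w.h.p. it asks at most*
$$\frac{(n-1)H^2\log_2m}{1-\log_2(1+2\eta)}+O(H^{7/4})$$
*queries.*

As $\eta$ is arbitrary, this matches Theorem 5.2 in the leading constant. For $SA=2$, all $2^H$ trajectories are sorted with $(\log_23+o(1))H^2$ comparisons.

Phase 2 is efficient by construction. The difficulty is to prove that it does not run out of balanced queries too early. Two lemmas are needed.

**Lemma 5.4** (Contraction). *Suppose that $r$ satisfies the conclusions of Lemma 4.2 with $\epsilon=1/20$. Let $\rho\in[2H^{1.1}\Delta,1]$, and assume that $\operatorname{rad}(P)\le\rho$ or $\rho=1$. After $\lceil H^{5/3}\rceil$ random ambiguous queries, or when none remain, the radius is at most $\rho/2$, except with probability $e^{-H}$.*

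**Lemma 5.5** (Balanced Queries Exist). *For all fixed $\eta\in(0,1/4)$ and $L\ge1$, there is a constant $k$ such that the following holds w.h.p. Let $U$ be uniform on any convex body in $w^\perp$, and let $\varrho^2:=\mathbb E\|U-\mathbb EU\|^2$. If*
$$\mathbb E\|U\|^2\le L^2\varrho^2\qquad\text{and}\qquad H^{k+5}\Delta\le\varrho\le1/H,$$
*then some $q\in\mathcal X$ satisfies $|\Pr_U(q\cdot(w+U)>0)-1/2|\le\eta$.*

Phase 1 makes $P$ so narrow that the unknown density is almost flat across it. The true reward is then unlikely to be an outlier of its cone, which gives the first hypothesis of Lemma 5.5. Phase 2 therefore continues until the radius is within a polynomial factor of its final value. Phase 3 finishes with $O(\log H)$ contractions.

## 6. Conclusions

Exponentially large bases do not survive random perturbation. The preferences of a typical reward can be certified with $H^{3/2+o(1)}$ queries and learned with $\Theta(H^2)$ queries, at the information-theoretic constant. Adaptivity saves an exponential factor.

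**Future Work.** Our results concern queries only, and we know no polynomial-time implementation of Algorithm 1. The analysis keeps $SA$ and $\phi$ fixed. Like the original model, it allows any trajectory to be shown. Growing state spaces and trajectories constrained by the dynamics are not covered.

## References

- Beier, R. and Vöcking, B. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.
- Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
- Borgs, C., Chayes, J. and Pittel, B. Phase transition and finite-size scaling for the integer partitioning problem. *Random Struct. Algorithms*, 2001.
- Borgs, C., Chayes, J., Mertens, S. and Nair, C. Proof of the local REM conjecture for number partitioning I. *Random Struct. Algorithms*, 2009.
- Chevyrev, I., Searles, D. and Slinko, A. On the number of facets of polytopes representing comparative probability orders. *Order*, 2013.
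- Cohen-Addad, V. et al. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.
- Cohn, D., Atlas, L. and Ladner, R. Improving generalization with active learning. *Mach. Learn.*, 1994.
- Dasgupta, S. Analysis of a greedy active learning strategy. *NIPS*, 2004.
- Drago, S., Mussi, M. and Metelli, A. M. Online compatible reward identification from preference feedback. *ICML*, 2026.
- Fishburn, P., Pekeč, A. and Reeds, J. Subset comparisons for additive linear orders. *Math. Oper. Res.*, 2002.
- Fredman, M. How good is the information theory bound in sorting? *Theor. Comput. Sci.*, 1976.
- Hanneke, S. A bound on the label complexity of agnostic active learning. *ICML*, 2007.
- Jamieson, K. and Nowak, R. Active ranking using pairwise comparisons. *NIPS*, 2011.
- Kabluchko, Z. Face numbers of high-dimensional Poisson zero cells. arXiv:2110.08201, 2021.
- Kane, D., Lovett, S. and Moran, S. Near-optimal linear decision trees for k-SUM and related problems. *J. ACM*, 2019.
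- Kannan, R., Lovász, L. and Simonovits, M. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 1995.
- Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.
- Maclagan, D. Boolean term orders and the root system $B_n$. *Order*, 1999.
- Moran, S. and Yehudayoff, A. A note on average-case sorting. *Order*, 2016.
- Spielman, D. and Teng, S.-H. Smoothed analysis of algorithms. *J. ACM*, 2004.
- Tropp, J. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

# A. Omitted Proofs

Besides standard scalar inequalities, we use three published results.

- **(T1)** Let $Z_i$ be independent, centered, symmetric $d\times d$ matrices with $\|Z_i\|\le R$ and $\|\sum_i\mathbb EZ_i^2\|\le\nu$. Then $\Pr(\|\sum_iZ_i\|\ge x)\le2d\exp(-x^2/(2\nu+2Rx/3))$ (Tropp, 2012).
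- **(T2)** For a family of VC dimension at most $d$, an i.i.d. sample of size $O(\theta^{-1}(d\log(2/\theta)+\log(2/\delta)))$ meets every member of probability at least $\theta$, except with probability $\delta$ (Blumer et al., 1989).
- **(T3)** Let $U$ be uniform on a convex body of dimension at most $d$. The density of a nonconstant linear function of $U$ is at most the inverse of its standard deviation (Lovász and Vempala, 2007). The body lies within distance $(d+1)(\mathbb E\|U-\mathbb EU\|^2)^{1/2}$ of $\mathbb EU$ (Kannan et al., 1995).

## A.1. Auxiliary Lemmas

Let $\Gamma$ be the centered Gaussian density with standard deviation $\sigma:=e^{-\ln^2H}$. This scale is negligible, but much larger than $\Delta$.

**Lemma A.1** (Local Limit). *Fix $k$. W.o.p., $\|w\|^2=(1+O(H^{-1/3}))\mathbb E\|w\|^2$ and*
$$\Delta\sum_{q\in\mathcal X}(q\cdot v)^j\,\Gamma(q\cdot w-a)=\mathbb E_q(q\cdot v)^j+O(H^{-1/3})$$
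*for all $|a|\le1$, all unit $v\in w^\perp$ and $0\le j\le k$. For $j=0$, the left side is $O(1)$ for all real $a$.*

*Proof.* The claim on $\|w\|^2$ is Hoeffding's inequality over the stages. For complex $z$, put
$$\chi_h(z,\xi):=\mathbb E_q\exp(z\,q_h\cdot v_h+i\xi\,q_h\cdot w_h).$$
Fourier inversion gives
$$\mathbb E_q\big[e^{zq\cdot v}\Gamma(q\cdot w-a)\big]=\frac1{2\pi}\int e^{-i\xi a-\sigma^2\xi^2/2}\prod_h\chi_h(z,\xi)\,d\xi.\tag{2}$$
Let $z_0$ be a small constant, and let $|z|\le z_0$.

*Low frequencies.* On zero-sum vectors near $0\in\mathbb C^n$, the function $\Lambda(x):=\log\mathbb E_qe^{q_h\cdot x}$ is analytic and equals $\frac\kappa2x\cdot x+O(\|x\|^4)$. It therefore satisfies
$$\Lambda(x+y)-\Lambda(x)-\Lambda(y)=\kappa\,x\cdot y+O\big(\|x\|\|y\|(\|x\|+\|y\|)\big).$$
Take $x=zv_h$ and $y=i\xi w_h$, and sum over $h$. The bilinear terms cancel because $v\cdot w=0$. Since $\sum_h\|v_h\|\le\sqrt H$, for $|\xi|\le z_0$ we get
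$$\prod_h\chi_h(z,\xi)=\mathbb E_qe^{zq\cdot v}\,\exp\Big(-\tfrac\kappa2\xi^2\|w\|^2+O\big(|\xi|+\xi^2\sqrt H+\xi^4H\big)\Big).$$
For small $z_0$, the error term is at most $O(1)+\frac\kappa4\xi^2\|w\|^2$. Hence, when $|a|\le1$, this range contributes
$$(2\pi\kappa\|w\|^2)^{-1/2}\big(\mathbb E_qe^{zq\cdot v}+O(H^{-1/2})\big)$$
to (2). For arbitrary $a$, it contributes $O(H^{-1/2})$.

*High frequencies.* Put $b_h(\xi):=\max\{|\chi_h(0,\xi)|,1/2\}$. Then $|\chi_h(z,\xi)|\le b_h(\xi)(1+O(\|v_h\|))$, so the product in (2) has modulus at most $e^{O(\sqrt H)}\prod_hb_h(\xi)$.

Let $D$ be the difference of the first two entries of $r_h$. Then
$$|\chi_h(0,\xi)|\le(m-3+|1+2\cos\xi D|)/m.$$
The variable $D$ lies in $[-1,1]$ and has density at most $\phi$. Thus $\mathbb Eb_h(\xi)\le1-c$, uniformly over $|\xi|>z_0$. By independence of the stages,
$$\mathbb E\int_{|\xi|>z_0}e^{-\sigma^2\xi^2/2}\prod_hb_h(\xi)\,d\xi=O\big(\sigma^{-1}(1-c)^H\big).$$
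By Markov's inequality, w.o.p. this range contributes at most $e^{-\Omega(H)}$, simultaneously for all $v,z,a$.

Finally, multiply (2) by $M\Delta$ and apply Cauchy's estimates at $z=0$. $\square$

Let $\alpha:=1/(\kappa d)=1/\mathbb E_q\|q\|^2$. A tuple of query vectors with Gram matrix $G$ is *$\zeta$-orthogonal* if $\|\alpha G-I\|\le\zeta$. It is *regular* if it is $1/4$-orthogonal and each member has a *private stage*, at which it alone is nonzero. Both properties pass to subtuples.

**Lemma A.2** (Tuples).

*(i) For $\zeta\in(0,1)$, a uniform $s$-tuple fails to be $\zeta$-orthogonal with probability at most $2\cdot9^se^{-c\zeta^2H}$. For fixed $s$, it fails to be regular with probability $e^{-\Omega(H)}$.*

*(ii) A tuple of nonzero, pairwise nonparallel vectors is linearly independent if all its linearly independent subtuples are $1/4$-orthogonal.*

*(iii) For a linearly independent $s$-tuple, the density of $(q_i\cdot r)_{i\le s}$ is at most $\phi^s$. For a regular tuple of fixed length, this density is $O(1)$-Lipschitz.*

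*Proof.* (i) For unit $a\in\mathbb R^s$, we have $a^\top Ga=\sum_h\|\sum_ia_iq_{i,h}\|^2$. This is a sum of $H$ independent variables with subexponential norm $O(1)$, and its mean is $1/\alpha$. Apply Bernstein's inequality on a $1/4$-net of size at most $9^s$. Each stage is private to a given member with probability $(1-1/m)m^{1-s}$, which gives the second claim.

(ii) Suppose not, and take a minimal relation $\sum_ia_iq_i=0$. It has at least three terms. If $|a_1|$ is the smallest coefficient, then
$$\tfrac54a_1^2\ge\alpha\|a_1q_1\|^2=\alpha\Big\|\sum_{i\ge2}a_iq_i\Big\|^2\ge\tfrac34\cdot2a_1^2,$$
a contradiction.

(iii) Choose a nonsingular $s\times s$ minor and condition on the remaining reward entries. The determinant is a nonzero integer, which gives the bound $\phi^s$.

For a regular tuple, choose one private stage per member and condition on all other stages. The variables $q_i\cdot r$ become independent translates of differences of two reward entries. The density of each is the convolution of a function bounded by $\phi$ with a function of variation at most $\phi$. It is therefore bounded by $\phi$ and $\phi^2$-Lipschitz. Take the product and average over the conditioning. $\square$

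**Lemma A.3** (Wide Windows). *Fix $k$, and let $I$ be a deterministic interval of length $K\Delta$ with $K\ge H^{k+4}$. With probability $1-O(H^{-2})$, we have $|\mathcal W(I)|=O(K)$ and, if $I\subseteq[-1,1]$,*
$$\frac1K\sum_{q\in\mathcal W(I)}(q\cdot v)^j=\mathbb E_q(q\cdot v)^j+O(H^{-1/3})$$
*for all unit $v\in w^\perp$ and $0\le j\le k$.*

*Proof.* Let $t:=|I|$ and $\psi:=\mathbf 1_I-\mathbf 1_I*\Gamma$, so that $\|\psi\|_\infty\le1$ and $\|\psi\|_1\le2t$. Consider the tensor $T_j:=\sum_q\psi(q\cdot r)q^{\otimes j}$. In Frobenius norm,
$$\mathbb E\|T_j\|^2\le(2H)^j\sum_{q,q'}\big|\mathbb E\,\psi(q\cdot r)\psi(q'\cdot r)\big|.$$

We bound the sum using Lemma A.2. Each regular pair contributes $O(\sigma t^2)$, because $\int\psi p=\int_I(p-p*\Gamma)=O(\sigma t)$ for every $O(1)$-Lipschitz $p$. The other linearly independent pairs contribute $e^{-\Omega(H)}M^2t^2$ in total. Dependent pairs have $q'=\pm q$ or a zero member, and contribute $O(Mt+1)$ in total.

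Since $Mt=O(K\sqrt H)$, we get $\mathbb E\|T_j\|^2=O(K^2H^{-7/2})$. Hence $\|T_j\|\le KH^{-1/3}$ with probability $1-O(H^{-2})$. Pair $T_j$ with $v^{\otimes j}$, and integrate Lemma A.1 over $a\in I$. $\square$

For narrow windows we need a finer comparison. Take a fixed number of disjoint deterministic intervals $I_i\subseteq(0,H^8\Delta]$, and let $X_{q,i}:=\mathbf 1\{q\cdot w\in I_i\}$. Given $r$, let $Y_{q,i}$ be *independent* Bernoulli variables with means
$$\lambda_{q,i}:=\int_{I_i}\Gamma(q\cdot w-a)\,da\le\frac{e^{O(\ln^2H)}}M.\tag{3}$$

**Lemma A.4** (Transfer). *Let $F$ be a deterministic polynomial of bounded degree whose coefficients are at most $H^{O(1)}$ in magnitude. Then $\mathbb EF(X)-\mathbb EF(Y)$ is negligible. Restricting $\mathbb EF(Y)$ to an event of overwhelming probability also changes it negligibly.*

*Proof.* We may take $F$ multilinear. Put $t:=H^8\Delta$, so that $Mt=H^{O(1)}$. Each monomial of degree $j$ has an associated $j$-tuple of query vectors.

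For a regular tuple with joint density $p$, the two expectations are the integrals of $p$ and $p*\Gamma^{\otimes j}$ over the same box. By Lemma A.2(iii), they differ by $O(\sigma t^j)$. The sum over $O(M^j)$ monomials is negligible.

Under $Y$, nonregular tuples contribute at most $e^{O(\ln^2H)-\Omega(H)}$, by (3) and Lemma A.2(i).

Under $X$, a monomial vanishes unless its vectors are nonzero and pairwise nonparallel. If such a tuple is not regular, Lemma A.2(ii) shows that it has a nonregular linearly independent subtuple. Extend this to a maximal independent subtuple, of length $l$, which is still not regular. There are at most $M^le^{-\Omega(H)}$ choices for it. Its span contains at most $3^l$ ternary vectors, since some $l$ coordinates determine the others. So each choice accounts for $O(1)$ monomials, each with expectation at most $(\phi t)^l$. The total is negligible.

Finally, $|F(Y)|\le H^{O(1)}(1+\sum Y_{q,i})^{O(1)}$, so (3) gives $\mathbb EF(Y)^2\le e^{O(\ln^2H)}$. The last claim follows from the Cauchy–Schwarz inequality. $\square$

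In particular, let $I\subseteq(0,H^8\Delta]$ have length $K\Delta$ with $K\ge1$. Lemmas A.1 and A.4 give
$$\mathbb E(|\mathcal W(I)|-K)^2=O(K+K^2H^{-2/3}).\tag{4}$$

**Lemma A.5** (Near Orthogonality). *Fix $\epsilon\in(0,1)$. W.h.p., every tuple of at most $H^{1-\epsilon/2}$ distinct elements of $\mathcal W((0,H^8\Delta])$ is $H^{-\epsilon/6}$-orthogonal.*

*Proof.* By Lemma A.2(i) and (iii), the expected number of linearly independent counterexamples is at most
$$\sum_{s\le H^{1-\epsilon/2}}2\,(9\phi MH^8\Delta)^s\,e^{-cH^{1-\epsilon/3}}=o(1).$$
If there are none, Lemma A.2(ii) shows that all the tuples in question are linearly independent. $\square$

## A.2. Proof of Lemma 4.2

We have $|q\cdot w|\le H$ and $|\mathcal W([-t,t])|=2|\mathcal W((0,t])|+1$. It therefore suffices to treat the values $t=2^iH^{1+\epsilon}\Delta\le2H$, and to prove (b) with twice the stated count. Write $K:=t/\Delta$ and $Z:=\mathcal W((0,t])$.

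**Wide windows.** Apply Lemma A.3 with $k=4$ to the $O(H)$ values with $K\ge H^8$. This gives (a). For $t\le1$, the variable $y=q\cdot v$, with $q$ uniform in $Z$, has mean $o(1)$, second moment $\kappa+o(1)$ and bounded fourth moment. Hölder's inequality gives $\mathbb E|y|=\Omega(1)$, so the negative part of $y$ has mean $\Omega(1)$. By the Paley–Zygmund inequality, a constant fraction of $Z$ has $y\le-c$. This gives (b).

**Narrow windows.** There remain $O(\log H)$ values of $t$. For each, we claim that with probability $1-O(H^{-\epsilon/3})$,
$$|Z|\le2K,\qquad\Big\|\sum_{q\in Z}q\Big\|\le KH^{-\epsilon/3},\qquad\sum_{q\in Z}(q\cdot v)^2\ge\frac{\kappa K}2\quad\text{for all unit }v\in w^\perp.\tag{5}$$

The first inequality follows from (4). For the others, use the variables $X_q,Y_q$ of the single window $(0,t]$. Let $\Pi_w$ be the projection onto $w^\perp$. By Lemma A.1, w.o.p.
$$\Big\|\sum_q\lambda_qq\Big\|+\Big\|\sum_q\lambda_qqq^\top-\kappa K\Pi_w\Big\|=O(KH^{-1/3}).$$
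Here the components along $w$ are negligible, because the vectors with $|q\cdot w|>H\sigma$ have total weight $e^{-\Omega(H^2)}$. It follows that
$$\mathbb E\Big\|\sum_qY_qq\Big\|^2=O(KH+K^2H^{-2/3})=O(K^2H^{-\epsilon}).$$
Lemma A.4 and Markov's inequality give the second inequality in (5).

For the third, let $\mathbf S(Y):=(\kappa K)^{-1}\sum_qY_qqq^\top$, acting on $V$. Given $r$, apply (T1) with $R,\nu=O(H/K)=O(H^{-\epsilon})$. W.o.p., $\|\mathbf S(Y)-\Pi_w\|\le2H^{-\epsilon/3}$. Since $\mathbf S(Y)\succeq0$, the matrix $I_V-\mathbf S(Y)$ then has one eigenvalue in $[0,1]$, and all others have magnitude at most $2H^{-\epsilon/3}$.

Fix an even $k\ge9/\epsilon$ and put $F:=\operatorname{tr}(I_V-\mathbf S)^k-1$. Then $F(Y)\le1/H$ w.o.p., so Lemma A.4 gives $\mathbb EF(X)\le2/H$.

Let $0\le s_1\le s_2$ be the two smallest eigenvalues of $\mathbf S(X)$. W.o.p.,
$$s_1\le\hat w^\top\mathbf S(X)\hat w=O(Mt^2),$$
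which is negligible. In that case $F(X)\ge(1-s_2)^k$ up to a negligible term. Since $F\ge-1$ always, Markov's inequality gives $s_2\ge3/4$ with probability $1-O(1/H)$. The trace of $\mathbf S(X)$ on any plane is at least $s_1+s_2$. Taking the plane spanned by $v$ and $\hat w$ gives $v^\top\mathbf S(X)v\ge1/2$, which proves (5).

The first inequality in (5) gives (a). For (b), assume also the event of Lemma A.5. Fix $v$, put $y_q:=q\cdot v$, and remove from $Z$ the $s:=\lfloor H^{1-\epsilon/2}\rfloor$ vectors with the largest $|y_q|$. Their squares sum to at most $2/\alpha=O(H)$, so their absolute values also sum to $O(H)$. The remaining vectors satisfy
$$|y_q|\le L:=\sqrt{2/(\alpha s)}=\Theta(H^{\epsilon/4}).$$

Over the remaining vectors, (5) gives $\sum|y_q|\ge\kappa K/(3L)$ and $|\sum y_q|=o(K/L)$. Their negative parts therefore sum to at least $\kappa K/(8L)$. Negative parts smaller than $\kappa/(32L)$ contribute at most $\kappa K/(16L)$. Hence at least $\kappa K/(16L^2)$ vectors have $y_q\le-\kappa/(32L)$. For large $H$, this implies (b) with twice the stated count. $\square$

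## A.3. Proof of the Lower Bound in Theorem 4.1

Fix $\epsilon\in(0,1/20]$ and set
$$t_1:=H^{1-\epsilon}\Delta,\qquad t_2:=H^{3/2-2\epsilon}\Delta,\qquad I_1:=(0,t_1],\qquad I_2:=(t_1,3t_2].$$
Write $Z_i:=\mathcal W(I_i)$. By (4), w.h.p. $|Z_1|\le2H^{1-\epsilon}$ and $|\mathcal W((t_1,t_2])|\ge H^{3/2-2\epsilon}/2$. We show that every vector in the latter window defines a facet.

**Projected queries are nearly orthogonal.** Let $\Pi$ be the projection onto $Z_1^\perp$ in $V$. We claim that w.h.p.
$$|q'^\top\Pi q|\le2H^{1/2+\epsilon/3}\qquad\text{for all distinct }q,q'\in Z_2.\tag{6}$$
To apply Lemma A.4, we approximate $\Pi$ by a polynomial:
$$\mathbf J(X):=\Big(I_V-\alpha\sum_qX_{q,1}qq^\top\Big)^{\lceil12/\epsilon\rceil}.$$
By Lemma A.5, $\|\mathbf J(X)-\Pi\|\le H^{-2}$ w.h.p. For a fixed even $k\ge60/\epsilon$, define
$$F(X):=\sum_{q\ne q'}X_{q,2}X_{q',2}\left(\frac{q'^\top\mathbf J(X)q}{H^{1/2+\epsilon/3}}\right)^k.$$
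Each monomial arises in $O(1)$ ways in the expansion, so the coefficients are at most $H^{O(1)}$.

Now consider $Y$. By Lemma A.1 and Chernoff's bound, w.o.p. it selects at most $2H^{1-\epsilon}$ vectors for $I_1$ and at most $H^{3/2}$ for $I_2$. By (3) and Lemma A.2(i), the expected number of $s$-tuples of distinct selected vectors that are not $1/2$-orthogonal is at most $e^{O(s\ln^2H)-cH}$. Hence $\|\mathbf J(Y)\|\le1$ w.o.p.

Condition on $r$ and on values of $Y_{\cdot,1}$ for which this holds. By (1) and (3), the expected number of distinct pairs selected for $I_2$ with $|q'^\top\mathbf J(Y)q|>H^{1/2+\epsilon/4}$ is at most $\exp(O(\ln^2H)-H^{\epsilon/2}/8)$. Therefore $F(Y)\le H^{3-k\epsilon/12}\le H^{-2}$ w.o.p. Lemma A.4 and Markov's inequality give $F(X)\le1$ w.h.p., which proves (6).

**Reversing one answer.** Take $q\in\mathcal W((t_1,t_2])$ and put $x:=w-2t_2\alpha\Pi q$. Lemma A.5, applied to $Z_1\cup\{q\}$, gives $\alpha\|\Pi q\|^2\ge3/4$. Hence $q\cdot x<0$. Every other $q'$ with $q'\cdot w>0$ keeps its sign:

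- If $q'\in Z_1$, then $q'\cdot x=q'\cdot w$.
- If $q'\in Z_2$, then by (6) the change is $O(H^{1-5\epsilon/3}\Delta)<t_1$.
- If $q'\cdot w>3t_2$, the change is at most $4H\alpha t_2\le3t_2$, since $4H\alpha=2m/(n^2-n)\le3$.

Thus every sufficient set contains $q$ or $-q$. $\square$

## A.4. Proof of Lemma 5.4

Define a pool of queries as $\mathcal X$ if $\rho=1$, and as $\mathcal W([-\sqrt{2H}\rho,\sqrt{2H}\rho])$ otherwise. By (R2), the pool contains every ambiguous query. Its size is $O(\sqrt H\rho/\Delta)$, by the definition of $\Delta$ or by Lemma 4.2(a).

We can simulate the procedure by drawing i.i.d. uniform elements of the pool and skipping those that are not ambiguous. When it ends, none of the first $\lceil H^{5/3}\rceil$ draws is ambiguous.

Let $v\in w^\perp$ have norm $\rho/2$. Apply Lemma 4.2(b) with $t=H^{-1/20}\rho/2$. It shows that the set
$$\{q:q\cdot w>0\ge q\cdot(w+v)\}$$
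contains a fraction $\Omega(H^{-0.6})$ of the pool. These sets form a family of VC dimension at most $d$. By (T2), $O(H^{1.6}\log H)$ draws meet all of them, except with probability $e^{-H}$. No such point $w+v$ then remains in $P$, and (R1) applies. $\square$

## A.5. Proof of Lemma 5.5

We first find an offset at which a constant fraction of all query directions would be balanced. We then show that one of the queries that actually have this offset has such a direction.

All constants below are independent of $H$ and of the body. The even integer $k$ is chosen last. W.h.p., Lemma A.3 holds for all $O(H)$ intervals $(it,(i+1)t]$, where $t\in[H^{k+4}\Delta,1/H]$ is a power of two and $i$ is an integer with $|i|\le k$. Assume this event.

Put $u:=U/\varrho$ and $p_q(y):=\Pr_u(y+q\cdot u>0)$, a nondecreasing function of $y$. We need $q$ with $|p_q(q\cdot w/\varrho)-1/2|\le\eta$. Let $\pi$ be the uniform law on $\mathcal X$.

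**Choosing the offset.** The covariance of $u$ has trace one. So $\operatorname{Var}_u(q\cdot u)$ is a convex combination of terms $(q\cdot v)^2$ with $v$ a unit vector. Under $\pi$, it has mean $\kappa$ and bounded second moment. By the Paley–Zygmund and Markov inequalities, there is a constant $R_1$ such that, with $\pi$-probability $\Omega(1)$,
$$\operatorname{Var}_u(q\cdot u)\ge\kappa/2\qquad\text{and}\qquad\mathbb E_u(q\cdot u)^2\le R_1^2/4.$$
For these $q$, the function $p_q$ is $\sqrt{2/\kappa}$-Lipschitz by (T3), and it equals $1/2$ somewhere in $[-R_1,R_1]$.

Let $b:=\eta\sqrt{\kappa/2}/8<1$. By the pigeonhole principle, there are $y\in[-R_1,R_1]$ and a constant $\beta>0$ such that, with $\pi$-probability at least $\beta$,
$$p_q(y-3b)\ge\tfrac12-\tfrac\eta2,\qquad p_q(y+3b)\le\tfrac12+\tfrac\eta2.\tag{7}$$

Let $I$ be the dyadic interval containing $\varrho y$ whose length lies in $(b\varrho/2,b\varrho]$. If $k\ge2R_1/b+1$ and $H$ is large, it is one of the intervals above. Let $\pi_I$ be the uniform law on $\mathcal W(I)$. Every $q\in\mathcal W(I)$ has $q\cdot w/\varrho\in[y-b,y+b]$.

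**Smoothing the test.** Put $\eta':=\eta/6$. Under both $\pi$ and $\pi_I$, the mean of $\mathbb E_u(q\cdot u)^2$ is at most $2\kappa L^2$. Choose a constant $R_2$ so that
$$\mathcal N:=\{q:\Pr\nolimits_u(|q\cdot u|>R_2)>\eta'/2\}$$
has probability at most $\beta/4$ under both laws.

By Fejér's theorem, there is a trigonometric polynomial $g:\mathbb R\to[0,1]$ with $|g(x)-\mathbf 1\{x>0\}|\le\eta'/2$ whenever $b\le|x|\le R_1+R_2+2$. Let $\tilde p_q(x):=\mathbb E_u\,g(x+q\cdot u)$. For $q\notin\mathcal N$ and $x=y\pm2b$,
$$p_q(x-b)-\eta'\le\tilde p_q(x)\le p_q(x+b)+\eta'.\tag{8}$$

Fix a continuous $\Psi:[0,1]^2\to[0,1]$ such that $\Psi(a,a')=1$ when $a\ge\frac12-4\eta'$ and $a'\le\frac12+4\eta'$, and $\Psi(a,a')=0$ unless both inequalities hold with $5\eta'$ in place of $4\eta'$. Write
$$\Psi_q:=\Psi\big(\tilde p_q(y-2b),\tilde p_q(y+2b)\big).$$
By (7) and (8), $\mathbb E_\pi\Psi_q\ge3\beta/4$.

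**Passing to the window.** Approximate $\Psi$ uniformly within $\beta/16$ by a polynomial. Expand this polynomial using independent copies $u_l$ of $u$. The result is a linear combination of a bounded number of terms $\mathbb E_xe^{iq\cdot x}$, with bounded coefficients. In each term, $x=\sum_l\xi_lu_l\in w^\perp$, where the number of summands and the frequencies $\xi_l$ are bounded.

Since $\mathbb E\|u\|^2\le L^2$, a large constant $R_3$ makes each probability $\Pr(\|x\|>R_3)$ as small as we wish. For $\|x\|\le R_3$, Taylor's theorem, Lemma A.3 and (1) give
$$\big|\mathbb E_{\pi_I}e^{iq\cdot x}-\mathbb E_\pi e^{iq\cdot x}\big|\le o(1)+\frac{2R_3^k}{k!}\sup_{\|v\|=1}\mathbb E_q(q\cdot v)^k\le o(1)+\Big(\frac{CR_3}{\sqrt k}\Big)^k,$$
where $C$ is absolute. Choosing first $R_3$ and then $k$ large, we obtain $|\mathbb E_{\pi_I}\Psi_q-\mathbb E_\pi\Psi_q|\le\beta/4$ for all large $H$.

Thus $\pi_I(\Psi_q>0)\ge\beta/2$, and some $q\in\mathcal W(I)\setminus\mathcal N$ has $\Psi_q>0$. By (8), this $q$ satisfies $p_q(y-b)\ge1/2-\eta$ and $p_q(y+b)\le1/2+\eta$. Monotonicity of $p_q$ completes the proof. $\square$

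## A.6. Proof of Theorem 5.3

The algorithm asks only ambiguous queries, so it never repeats one. It stops when none remain, which means $P=\mathcal C$.

**Phase 1.** Applying Lemma 5.4 $O(\log H)$ times shows that, w.h.p., this phase ends with $\operatorname{rad}(P)\le H^{-5}$. Call a cone *small* if its intersection with the unit sphere has diameter at most $H^{-5}$. Since $\|w\|=\Theta(\sqrt H)$ w.h.p., the cone is then small.

**Phase 2.** Each query multiplies $\mu(P)$ by at most $1/2+\eta$. By Corollary 4.3, w.h.p. $\mathcal C$ contains a spherical cap of chordal radius $1/(H^3M)$. The sphere can be covered by $(3H^3M)^d$ such caps, so $\mu(P)\ge(3H^3M)^{-d}$ throughout. This phase therefore asks at most
$$\frac{d\log_2(3H^3M)}{1-\log_2(1+2\eta)}=\frac{(n-1)H^2\log_2m}{1-\log_2(1+2\eta)}+O(H\log H)$$
queries.

**The reward is rarely an outlier.** Fix the random bits of Phase 1, which are independent of $r$. The first two phases then form a deterministic decision tree. Its leaves are cones that partition $V$ up to a null set.

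For a leaf $P$, let $c_P$ and $s_P^2$ be the mean and total variance of $\mu(\cdot\mid P)$. Fix $L\ge1$, and let $O_P$ be the set of unit vectors $\theta\in P$ with $\|\theta-c_P\|>Ls_P$. Chebyshev's inequality gives $\mu(O_P)\le\mu(P)/L^2$. We transfer this bound to the true distribution.

Let $f$ be the density of $r$, and let
$$f_-(x):=\inf\{f(x'):\|x'-x\|_\infty\le H^{-2}\}.$$
This is a product of one-dimensional infima. By the variation bound, each factor has integral at least $1-2\phi H^{-2}$. Hence $\int(f-f_-)=O(1/H)$.

Write $x=z+\lambda\theta$, with $z\perp V$, $\lambda>0$ and $\theta\in V$ a unit vector. If $f_-(x)>0$, then $\lambda\le\sqrt{nH}$. Consequently,
$$f_-(z+\lambda\theta)\le f(z+\lambda\theta')$$
whenever $\theta$ and $\theta'$ are unit vectors in the same small leaf $P$. Average over $\theta'\in P$, integrate over $\theta\in O_P$, $z$ and $\lambda$ in polar coordinates, and sum over the small leaves. This gives
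$$\Pr(\text{the leaf }P\text{ of }w\text{ is small and }\hat w\in O_P)\le L^{-2}+O(1/H).\tag{9}$$

**Phase 3.** Suppose that the leaf $P$ is small, $\operatorname{rad}(P)\le H^{-5}$, and $\hat w\notin O_P$. Let $U$ be uniform on $B:=\{v\in w^\perp:w+v\in P\}$, with total variance $\varrho^2\le H^{-10}$.

Central projection from the spherical section of $P$ to $w+B$ multiplies distances by $(1+o(1))\|w\|$. It maps $\mu(\cdot\mid P)$ to the density on $B$ proportional to $(1+\|v\|^2/\|w\|^2)^{-d/2}$, which is within a factor $1+o(1)$ of uniform. Since total variance is half the mean squared distance between independent copies,
$$\varrho^2=(1+o(1))\|w\|^2s_P^2,\qquad\mathbb E\|U\|^2\le(1+o(1))\|w\|^2(1+L^2)s_P^2\le(2L)^2\varrho^2.$$

No query is $\eta$-balanced on $P$. So no query satisfies the conclusion of Lemma 5.5 with parameters $\eta/2$ and $2L$. On the event of that lemma, this forces $\varrho<H^{k+5}\Delta$. As $0\in B$, (T3) gives
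$$\operatorname{rad}(P)\le2(d+1)\varrho\le H^{k+7}\Delta.$$

Another $O(\log H)$ applications of Lemma 5.4 bring the radius down to at most $2H^{1.1}\Delta$. By (R2) and Lemma 4.2(a), only $O(H^{1.6})$ ambiguous queries then remain. Together with (9), this shows that Phase 3 asks at most $H^{7/4}$ queries, except with probability $L^{-2}+o(1)$. The algorithm does not depend on $L$, and $L$ is arbitrary, so this probability is $o(1)$. $\square$

# B. Related Works

**Sizes of Bases.** For $SA=2$, chambers correspond to representable comparative probability orders. Maclagan (1999) asked how many facets they can have, and Fishburn et al. (2002) studied the comparisons needed to determine such an order. Chevyrev et al. (2013) proved exponential lower and upper bounds on the maximum. Theorem 4.1 addresses the chamber of a random point instead.

Its closest analogue is due to Kabluchko (2021): the zero cell of an isotropic Poisson hyperplane tessellation of $\mathbb R^d$ has asymptotically $\sqrt{2\pi/3}\,d^{3/2}$ facets in expectation. That result suggested our exponent. Its hyperplanes are independent, whereas our arrangement is deterministic.

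**Sorting and Ranking.** General sorting methods reach the information bound up to an additive term linear in the number of items (Fredman, 1976; Moran and Yehudayoff, 2016). Here that term is of order $(SA)^H$. Jamieson and Nowak (2011) give an $O(d\log N)$ average bound for $N$ points in general position, when the ranking is nearly uniform among the realizable ones. Trajectories are not in general position, and a random reward weights rankings by volume.

Kane et al. (2019) obtain near-optimal worst-case decision trees by comparing *differences*, which here would require queries on four trajectories. With ordinary comparisons, Cohen-Addad et al. (2025) find a best element using polynomially many queries. They also sort all elements for integer weights, at a cost nearly linear in the largest weight. That weight must be exponential in $H$ when there are no ties.

**Techniques.** The input model follows the smoothed analysis of Spielman and Teng (2004) and Beier and Vöcking (2006). Poisson behavior of near ties, established through factorial moments, is known for random number partitioning (Borgs et al., 2001; 2009). Lemma A.4 follows that idea, with errors small enough to control the joint geometry of polynomially many near ties. Sampling ambiguous queries is the strategy of Cohn et al. (1994), and Lemma 5.4 is a disagreement argument in the style of Hanneke (2007). Halving the version space is also classical (see Dasgupta, 2004). The new point for that step is that trajectory comparisons keep supplying almost exact halvings until only a vanishing fraction of the information remains.
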